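# OrbitSHAP: Matching Every Regular Linear Shapley Estimator on Every Game, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley values are usually estimated from a random sample of coalitions. The user must choose how to sample coalition sizes and which surrogate to fit, for example a linear function in KernelSHAP or a polynomial in PolySHAP. The best choices depend on the unknown game.

We show that one polynomial-time estimator, OrbitSHAP, does as well as the best choices for each game. We compare it with all *regular linear* estimators. These draw coalitions independently, are linear in the observed values, treat players symmetrically, have bounded weights, and neglect no coalition size. With $O(m\log^6(m/\delta))$ evaluations and probability $1-\delta$, the squared error of OrbitSHAP is at most the mean squared error of every such estimator with $m\ge d$ samples, where $d$ is the number of players. This holds for every game, even when the competitor was designed for that game.

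Both sides of the comparison are governed by the distance from the game to games whose relabelings span a low-dimensional space. For analytic functions of averaged embeddings and polynomial budgets, OrbitSHAP has squared error $\tilde O(d/m^2)$. On some of these games, PolySHAP of any fixed order with independent samples of uniform size has error $\Omega(d/m)$.

## 1 Introduction

The Shapley value divides the output of a model among $d$ players, such as features or training points. The model is represented by a game $\nu:2^D\to\mathbb R$ on $D=\{1,\dots,d\}$. Exact computation takes $2^d$ evaluations, so in practice the Shapley vector $\phi[\nu]$ is estimated from $m\ll2^d$ of them.

KernelSHAP (Lundberg & Lee, 2017) fits a linear function to sampled evaluations and returns the Shapley values of the fit. PolySHAP (Fumagalli, Witter & Musco, 2026) fits a polynomial and is often more accurate. This suggests a broader question. For a given game and budget, what is the best that *any* surrogate and sampling distribution can achieve, and can it be achieved without knowing the game?

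We answer this question, up to logarithmic factors in the budget, for estimators that sample independently, are linear in the evaluations, and satisfy the three regularity conditions of Definition 5.1. Call the dimension of the span of all relabelings of a game its *orbit rank*. Let $\rho_n(\nu)$ be the distance from $\nu$ to the games of orbit rank at most $n$, in a norm defined in Section 3. For $n$ a sufficiently large constant multiple of $m\ge d$, we prove that

$$
\text{squared error of OrbitSHAP}\ \le\ \frac{\rho_n(\nu)^2}{n}\ \le\ \text{MSE of any regular linear estimator with } m \text{ samples}.
$$

The first inequality holds with high probability and uses $\tilde O(n)$ evaluations. Neither inequality assumes anything about $\nu$.

The result also explains the role of polynomials. A game of small orbit rank is necessarily a low-degree polynomial on the coalitions of each size. Its coefficients may change with the size, subject to a rank constraint. PolySHAP fixes this dependence in advance, whereas OrbitSHAP learns it.

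**Contributions.**

- We propose *OrbitSHAP*. For every game and every $n\ge d$, it reaches squared error $\rho_n(\nu)^2/n$ with probability $1-\delta$ from $O(n\log^6(n/\delta))$ evaluations (Theorem 4.3).
- We prove the corresponding lower bound, game by game, for all regular linear estimators and all size distributions (Theorem 5.2). The class contains paired and unpaired $k$-PolySHAP with independent samples of uniform size, once $m\ge C_kd^k\log d$ (Proposition 5.4).
- We show that OrbitSHAP also matches permutation sampling. On analytic games at polynomial budgets, it improves the Monte Carlo rate $1/m$ to $\tilde O(1/m^2)$ (Section 6).

We do not claim optimality against dependent designs in general, or against methods that learn which particular players interact. The results are theoretical, and we have not optimized constants or logarithms.

## 2 Related Work

**Surrogate-Based Estimators.** Musco & Witter (2025) analyze KernelSHAP under leverage score sampling. PolySHAP extends the regression to interaction terms. Fumagalli, Butler, Kang, Ramchandran & Witter (2026) show that paired sampling isolates the odd part of the game. Their OddSHAP estimator and RegressionMSR (Witter, Liu & Musco, 2025) use trees to find player-specific structure, so they are not linear.

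**Adapting to the Game.** The closest work is that of Liu, Lee, Zhang & Tang (2026). They show that many estimators share a first-order error determined by a sampling law and a surrogate. They then learn both, within a working class supplied by the user. Castro et al. (2017) apply Neyman allocation to stratified sampling, and Li, Yu & Low (2026) give an adaptive estimator with worst-case query bounds. Our guarantee needs no working class and has no additive remainder. Our lower bound covers estimators that fit no surrogate.

**Dependent Designs.** Structured queries give exact Shapley values of order-$k$ games from $O(d^{\lceil k/2\rceil})$ evaluations (Hu & Wang, 2023; see also Uribarri & Matakos, 2026). Such games can have orbit rank of order $d^k$. Some independence assumption is therefore necessary in our lower bound.

**Techniques.** Averaging over a symmetric family of targets is a known route to lower bounds for linear predictors (Kamath, Montasser & Srebro, 2020). In kernel regression, components that cannot be learned are known to act as noise (Ghorbani et al., 2021). Our lower bound draws on both ideas. Our algorithm adapts the sample-and-discard column selection of Chierichetti et al. (2017). Learning a few columns fully and regressing the others on them comes from adaptive matrix completion (Krishnamurthy & Singh, 2013). Clipping and median selection are standard in robust estimation.

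## 3 Preliminaries on Games and Slices

**Notation.** We subtract $\nu(\emptyset)+(\nu(D)-\nu(\emptyset))|S|/d$ from the game, which shifts every Shapley value by a known constant. So all games are *centered*: $\nu(\emptyset)=\nu(D)=0$.

For $1\le s\le d-1$, *slice* $s$ is the set of coalitions of size $s$. We write $\mathbb E_s$ for the uniform average on it, $\|f\|_s^2=\mathbb E_sf^2$, and $\bar s=\min(s,d-s)$. The falling factorial is $(s)_j$. The space $P_k$ consists of the polynomials of degree at most $k$ in the variables $x_i=\mathbb 1[i\in S]$.

For $|S|=s$, put

$$
\kappa_s=\frac d{s(d-s)},\qquad a(S)=\sqrt{\kappa_s}\,\Big(\mathbf 1_S-\frac sd\mathbf 1\Big).
$$

Then $a(S)\in\mathbb R^d$ is a unit vector. Comparing coefficients of $\nu(S)$ with the definition of the Shapley value gives

$$
\phi[\nu]=\sum_{s=1}^{d-1}\sqrt{\kappa_s}\;\mathbb E_s[a\,\nu].\tag{1}
$$

The odd part $\nu^{\rm odd}(S)=\frac12(\nu(S)-\nu(D\setminus S))$ has the same Shapley values as $\nu$.

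**Two Norms.** For a positive distribution $q$ on sizes, let

$$
\|\nu\|_q^2=\sum_s\frac{\kappa_s\|\nu\|_s^2}{q_s},\qquad \|\nu\|_*=\sum_s\sqrt{\kappa_s}\,\|\nu\|_s .
$$

By Cauchy–Schwarz, $\|\nu\|_*=\inf_q\|\nu\|_q$. For uniform $q$, the quantity $\|\nu-v\|_q^2$ is exactly the weighted loss that PolySHAP minimizes over polynomials $v$.

**Harmonic Polynomials.** For $0\le j\le d/2$, let $H_j$ be the space of homogeneous multilinear polynomials $h$ of degree $j$ with $\sum_i\partial_ih=0$.

**Fact 3.1** (see Filmus, 2016; Filmus & Mossel, 2019).

1. The $H_j$ are pairwise non-isomorphic, absolutely irreducible representations of the symmetric group, of dimension $n_j=\binom dj-\binom d{j-1}$.
2. Every function on slice $s$ has a unique *harmonic form* $\sum_{j\le\bar s}h_j$ with $h_j\in H_j$. The terms are orthogonal. The function agrees with an element of $P_k$ exactly when $h_j=0$ for all $j>k$.
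3. There is a Euclidean norm $|\cdot|$ on $H_j$ with $\mathbb E_sh^2=|h|^2(s)_j(d-s)_j/(d)_{2j}$. For independent Bernoulli$(p)$ variables, $\mathbb Eh^2=|h|^2(p(1-p))^j$.

## 4 Orbit-Based Approximation of Shapley Values

We first define the benchmark and describe its structure, and then give the algorithm.

### 4.1 Orbit Rank

**Definition 4.1.** The **orbit rank** of a game $v$ is the dimension of the span of the games $S\mapsto v(\pi S)$, over all permutations $\pi$ of $D$. We set

$$
\rho_n(\nu)=\min\{\|\nu-v\|_*:\ v\text{ has orbit rank at most }n\}.
$$

If a space of surrogates has dimension $n$ and is closed under relabeling, all its members have orbit rank at most $n$. So $\rho_n$ optimizes over all such spaces and all size distributions together. Orbit rank can be small when the degree is large. For example, $g(|S|)\sum_{i\in S}c_i$ has orbit rank at most $d$ for every function $g$.

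**Lemma 4.2.** Let $v$ have harmonic form $\sum_jh_{j,s}$ on slice $s$. Then its orbit rank equals

$$
\sum_jn_j\cdot\dim\operatorname{span}\{h_{j,s}\}_s .
$$

Given $n\ge d$, define

$$
k=\max\{j\le d/2:\ n_j\le n\},\qquad r=\lfloor n/n_k\rfloor .\tag{2}
$$

In words, a game of orbit rank at most $n$ has degree at most $k$ on every slice, and its degree-$k$ parts span at most $r$ dimensions.

### 4.2 OrbitSHAP Algorithm

We can afford to fit degree $k-1$ separately on every slice, but degree $k$ on only about $r$ slices. OrbitSHAP fits degree $k$ on random *anchor* sizes and reuses these fits as features on the other slices. It keeps the better half of the results and repeats on the rest. Finally it estimates the Shapley values of the residual.

Let $L=\lceil C\log(n/\delta)\rceil$ and $M=\lceil C'nL^4\rceil$, for large absolute constants $C$ and $C'$. Let $f_s$ be the restriction of $\sqrt{\kappa_s}\,\nu^{\rm odd}$ to slice $s$. We use three subroutines.

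- **Center** takes $L$ points in a Euclidean space. It returns the one for which the ball around it containing more than half of the points is smallest.
- **Fit**$(s,F)$ runs $L$ independent leverage score regressions of $f_s$ on the space $F$, and returns their Center in $\|\cdot\|_s$.
- **Score**$(s,g)$ draws $L$ independent batches of $\lceil32C_1k\binom dk/\bar s\rceil$ uniform coalitions of size $s$. It returns the median of the root mean squares of $f_s-g$ on the batches. Here $C_1$ is the constant of Lemma A.2.

**Algorithm 1: OrbitSHAP**$(\nu,n,\delta)$

1. Compute $k$ and $r$ from (2). Evaluate all slices with $\bar s<k$ and set $g_s=f_s$ on them. Set $U=\{k,\dots,d-k\}$.
2. While $U\neq\emptyset$:
   - Draw $40rL$ anchors from $U$, uniformly with replacement. For each distinct anchor $t$, compute $\hat g_t=\mathrm{Fit}(t,P_k)$ in harmonic form.
   - Let $F=P_{k-1}+\operatorname{span}\{\hat g_t\}$. For each $s\in U$, compute $g_s=\mathrm{Fit}(s,F)$ and $\mathrm{Score}(s,g_s)$.
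   - Remove from $U$ the $\lceil|U|/2\rceil$ sizes with the lowest scores. Their $g_s$ are final.
3. Let $u_s=f_s-g_s$. Repeat the following $L$ times:
   - On each slice, draw $M_s=\lceil M/\bar s\rceil$ uniform coalitions. Let $B_s^2$ be the sum of $u_s^2$ over them. Put $\sigma_s=B_s/\sqrt{M_s}$ and $\sigma=\sum_s\sigma_s$.
   - Draw $\lceil M\sigma_s/\sigma\rceil$ fresh uniform coalitions of size $s$. Let $Z_s$ be the average of $a\cdot\mathrm{clip}(u_s)$ over them, where values are clipped to $[-B_s,B_s]$. If $\sigma_s=0$, put $Z_s=0$.
   - Form the candidate $\sum_s(\mathbb E_s[a\,g_s]+Z_s)$.
4. Return the Center $\hat\phi$ of the candidates.

**Theorem 4.3 (OrbitSHAP Guarantee).** Let $n\ge d\ge2$ and $0<\delta<1/2$. On every game $\nu$, OrbitSHAP uses $O(n\log^6(n/\delta))$ evaluations, with an absolute constant. With probability at least $1-\delta$,

$$
\|\hat\phi-\phi[\nu]\|_2^2\ \le\ \frac{\rho_n(\nu^{\rm odd})^2}{n}\ \le\ \frac{\rho_n(\nu)^2}{n}.
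$$

In particular, the output is exact with probability $1-\delta$ whenever $\nu^{\rm odd}$ has orbit rank at most $n$.

**Remark 4.4.** Learning a good allocation of samples usually requires a tail assumption, because a pilot sample can miss rare large values. None is needed here. The vectors $a(S)$ spread over many directions, so the values that the pilot misses have little effect on (1).

**Computational Complexity.** The algorithm takes $\mathrm{poly}(n,\log(1/\delta))$ operations in exact real arithmetic.

## 5 Regular Linear Estimators Are Limited by Orbit Rank

A *linear estimator* draws $S_1,\dots,S_m$ independently, each uniform given its size. The size laws may differ between draws, which allows stratification. Let $q$ be their average, and assume it is positive. The estimator returns

$$
\hat\phi=\frac1m\sum_{\ell=1}^mw_\ell\,y(S_\ell),\qquad y(S)=\frac{\sqrt{\kappa_{|S|}}}{q_{|S|}}\,\nu(S).
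$$

The weights $w_\ell\in\mathbb R^d$ may depend in any way on all sampled coalitions and on internal randomness. They may not depend on the observed values. Plain importance sampling is the case $w_\ell=a(S_\ell)$.

**Definition 5.1.** Let $0<\gamma\le1\le\Lambda$. A linear estimator is **$(\Lambda,\gamma)$-regular** if the following conditions hold, for some event $\mathcal E$ determined by its own randomness.

- *Symmetry.* Its mean squared error is unchanged when the players of a game are relabeled.
- *Bounded weights.* $\mathbb E\big[\mathbb 1_{\mathcal E}\frac1m\sum_\ell\|w_\ell\|^2\big]\le\Lambda$.
- *Coverage.* $\mathbb E\big[\mathbb 1_{\mathcal E}\frac1m\sum_{\ell:|S_\ell|=s}\langle w_\ell,a(S_\ell)\rangle\big]\ge\gamma q_s$ for every $s$.

We say *regular* when $\Lambda$ and $\gamma$ are fixed constants.

The second condition limits the amplification of evaluation noise, relative to importance sampling. The third excludes rules such as $\hat\phi=0$, which is perfect on some games. Every unbiased linear estimator has coverage $\gamma=1$, with $\mathcal E$ the sure event. To see this, apply unbiasedness to the indicator game of each coalition.

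**Theorem 5.2 (Lower Bound on Every Game).** Every $(\Lambda,\gamma)$-regular linear estimator with $m$ samples satisfies, for every game $\nu$ and every integer $n\ge48\Lambda m/\gamma^2$,

$$
\mathbb E\|\hat\phi-\phi[\nu]\|_2^2\ \ge\ \frac{\gamma^2\rho_n(\nu)^2}{4m}.
$$

The proof replaces a random relabeling of $\nu$ by a Gaussian game with smaller covariance and a flattened spectrum. On $m$ independent coalitions, this game behaves like noise that bounded weights cannot cancel.

Since $1/n\le\gamma^2/(4m)$, Theorems 4.3 and 5.2 give the main result.

**Corollary 5.3 (Instance Optimality).** Run OrbitSHAP with $n=\max(d,\lceil48\Lambda m/\gamma^2\rceil)$. On every game $\nu$, with probability at least $1-\delta$, its squared error is at most the mean squared error of every $(\Lambda,\gamma)$-regular linear estimator with $m$ samples, applied to either $\nu$ or $\nu^{\rm odd}$.

The second option covers paired estimators that use a pair only through $\nu(S)-\nu(D\setminus S)$.

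**PolySHAP Is Regular.** The estimator $k$-PolySHAP performs weighted least squares over the space $V$ of centered games in $P_k$. Paired $k$-PolySHAP does the same for $\nu^{\rm odd}$, with $V$ restricted to odd games (Fumagalli, Butler et al., 2026). Let $R_k$ be the minimum of the corresponding loss over all coalitions.

**Proposition 5.4.** Fix $k\ge1$. Draw $m\ge C_kd^k\log d$ coalitions, or pairs, independently with uniformly distributed size. Then $k$-PolySHAP is $(2,\frac12)$-regular. Moreover, its mean squared error is at least $R_k/(9m)$ on every game.

## 6 Comparison with Existing Estimators

**Permutation Sampling.** The coalitions along a permutation are dependent, so Theorem 5.2 does not apply. The same benchmark still bounds the error.

**Proposition 6.1.** Permutation sampling with $m/(d-1)$ independent permutations has mean squared error at least $\rho_d(\nu)^2/(2m)$.

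Hence OrbitSHAP with $n=2m$ matches it. Adding the reverse of each permutation amounts to running the method on $\nu^{\rm odd}$, so that variant is matched too.

**Smooth Games.** The gain over PolySHAP can be polynomial.

**Theorem 6.2.** Fix $A,K\ge1$. Let $z_1,\dots,z_d$ lie in the unit ball of a Euclidean space of any dimension. Suppose that $\|D^j\Psi\|_{\rm op}\le A^{j+1}j!$ on this ball for all $j\ge0$. Let $\nu$ be the centered version of the game $\Psi(\frac1d\sum_{i\in S}z_i)$.

1. For $d\le n\le d^K$, OrbitSHAP has squared error at most $C_{A,K}\,d\log d/n^2$ with probability $1-\delta$.
2. Let $\Psi=\exp$ and $z_i\in[\frac12,1]$. For fixed $k$ and large $d$, paired and unpaired $k$-PolySHAP as in Proposition 5.4 have mean squared error at least $c_kd/m$.

The first part covers, for example, a tanh layer of any width applied to averaged embeddings. It suffices that the hidden weight vectors are bounded and the output weights have bounded $\ell_1$ norm.

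## 7 Conclusion & Future Work

The distance to low orbit rank limits every regular linear estimator on every game. OrbitSHAP reaches this limit with polylogarithmic overhead, without being given a degree, a surrogate space or a size distribution.

Three questions remain. Can the overhead be made constant, and small enough for practice? Is there an analogous benchmark for dependent designs? Can one estimator combine this guarantee with adaptation to sparse interactions among particular players?

## A Proofs

For a random vector $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|_2^2)^{1/2}$.

### A.1 The Structure of Orbit Rank

*Proof of Lemma 4.2.* By Fact 3.1(1) and Wedderburn's theorem, linear combinations of permutations act on $\bigoplus_jH_j$ as all tuples $(T_j)_j$ of linear maps $T_j:H_j\to H_j$. So the span of the relabelings of $v$ consists of the games with harmonic forms $\sum_jT_jh_{j,s}$. Such a game corresponds uniquely to the restrictions of the $T_j$ to $\operatorname{span}\{h_{j,s}\}_s$. Counting dimensions gives the formula. ∎

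### A.2 The Subroutines

Suppose each of $L$ independent points lies within distance $x$ of a target with probability at least $3/4$. By Hoeffding's inequality, more than half do, except with probability $e^{-L/8}$. The ball chosen by Center then has radius at most $2x$ and contains one of these points. So **Center returns a point within $3x$ of the target.**

**Lemma A.1.** If $F$ has dimension $N$ on slice $s$, then Fit uses $O(NL\log2N)$ evaluations. Except with probability $e^{-L/8}$, its output $g$ satisfies $\|f_s-g\|_s\le4\operatorname{dist}(f_s,F)$.

*Proof.* Least squares on $O(N\log2N)$ leverage score samples has squared loss at most twice the optimum with probability $9/10$, for any response (Woodruff, 2014). Such a solution lies within $\operatorname{dist}(f_s,F)$ of the projection of $f_s$ onto $F$. The Center lies within three times that distance, and $\sqrt{1+9}\le4$. ∎

**Lemma A.2.** There is an absolute constant $C_1$ such that, for $1\le k\le d/2$ and $u\in P_k$,

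$$
\mathbb E_su^4\le C_1\frac k{\bar s}\binom dk(\mathbb E_su^2)^2 .
$$

*Proof.* By taking complements, assume $s\le d/2$. The squares of an orthonormal basis of $P_k$ on the slice sum to a constant, by symmetry. This constant is the dimension, so $u^2\le\binom dk\mathbb E_su^2$ pointwise. That settles the case $s\le C_1k$.

Now let $s\ge2k$ and $h\in H_j$ with $1\le j\le k$. Put $p=s/(4d)$. Draw $S$ uniformly from the slice and, independently, $N\sim\mathrm{Bin}(d,p)$. If $N\le s$, let $T$ be a uniform $N$-subset of $S$. Since $h$ is homogeneous and multilinear, $\mathbb E[h(T)\mathbb 1_{N\le s}\mid S]=\lambda h(S)$, where

$$
\lambda=\frac{\mathbb E[(N)_j\mathbb 1_{N\le s}]}{(s)_j}=\frac{(d)_jp^j}{(s)_j}\Pr[\mathrm{Bin}(d-j,p)\le s-j]\ge\frac{4^{-j}}2 .
$$

The last step uses Markov's inequality and $(d)_j/(s)_j\ge(d/s)^j$.

Write $\mathbb E^{(p)}$ for the Bernoulli$(p)$ product measure. Jensen's inequality gives $\lambda^4\mathbb E_sh^4\le\mathbb E^{(p)}h^4$. Hypercontractivity gives $\mathbb E^{(p)}h^4\le(9/p)^j(\mathbb E^{(p)}h^2)^2$ (O'Donnell, 2014, Chapter 10). Fact 3.1(3) gives $\mathbb E^{(p)}h^2\le2^j\mathbb E_sh^2$, because $(s)_j\ge(s/2)^j$ and $(d-s)_j\ge(d/4)^j$.

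Apply the triangle inequality to the $k+1$ orthogonal terms in the harmonic form of $u$. We obtain $\mathbb E_su^4\le(C_1d/s)^k(\mathbb E_su^2)^2$ for an absolute $C_1\ge2$. For $s\ge C_1k$,

$$
(C_1d/s)^k=(d/k)^k(C_1k/s)^k\le\binom dk\frac{C_1k}s.\qquad∎
$$

Let $\tau_s=\operatorname{dist}(f_s,P_k)$ on slice $s$.

**Lemma A.3.** Let $g\in P_k$ and $e=\mathrm{Score}(s,g)$. Except with probability $e^{-L/8}$,

$$
e\le4\|f_s-g\|_s\qquad\text{and}\qquad\|f_s-g\|_s\le2e+9\tau_s .
$$

*Proof.* Write $f_s-g=u'+u''$ with $u'\in P_k$ and $\|u''\|_s=\tau_s$. On one batch, each of the following bounds on root mean squares fails with probability at most $1/16$:

$$
\mathrm{rms}(f_s-g)\le4\|f_s-g\|_s,\qquad \mathrm{rms}(u'')\le4\tau_s,\qquad \mathrm{rms}(u')\ge\tfrac12\|u'\|_s .
$$

The first two follow from Markov's inequality, and the third from Chebyshev's inequality and Lemma A.2. The last two imply $\mathrm{rms}(f_s-g)\ge\frac12\|f_s-g\|_s-\frac92\tau_s$. Hoeffding's inequality transfers the bounds to the median. ∎

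### A.3 Learning the Surrogate

**Lemma A.4 (Random Anchors).** Let $(A_s)_{s\in U}$ be Euclidean vectors, with $A_s$ within distance $\epsilon_s$ of a common subspace of dimension at most $r$. Let $\bar\epsilon$ be the mean of the $\epsilon_s$. Draw $40r$ anchors from $U$, uniformly and independently. With probability at least $1/2$, at least half of the $s\in U$ satisfy

$$
\epsilon_s\le20\bar\epsilon\qquad\text{and}\qquad\operatorname{dist}\big(A_s,\operatorname{span}\{A_t:t\text{ an anchor}\}\big)\le200\bar\epsilon .
$$

*Proof.* Draw $N=40r+1$ indices $s_1,\dots,s_N$, and let $I=\{i:\epsilon_{s_i}\le20\bar\epsilon\}$. For $i\in I$, write $A_{s_i}=B_i+E_i$ with $B_i$ in the subspace and $\|E_i\|\le20\bar\epsilon$.

Let $\Pi$ be the orthogonal projector of $\mathbb R^I$ onto the kernel of $c\mapsto\sum_ic_iB_i$. Since $\operatorname{tr}(\mathrm{Id}-\Pi)\le r$, at most $2r$ indices have $\Pi_{ii}<1/2$. Put

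$$
W_i=\sum_j\Pi_{ij}A_{s_j}=\sum_j\Pi_{ij}E_j .
$$

Then $\sum_i\|W_i\|^2\le N(20\bar\epsilon)^2$, so at most $N/25$ indices have $\|W_i\|>100\bar\epsilon$. For every remaining $i\in I$, the vector $A_{s_i}$ lies within $\|W_i\|/\Pi_{ii}\le200\bar\epsilon$ of the span of the other draws.

By exchangeability, $s_N$ violates the conclusion for the anchors $s_1,\dots,s_{N-1}$ with probability at most $\frac1{20}+\frac{2r}N+\frac1{25}\le\frac14$. Markov's inequality over the anchors finishes the proof. ∎

From now on write $\rho=\rho_n(\nu^{\rm odd})$.

**Lemma A.5.** With probability at least $1-\delta/2$, Step 2 ends with $\sum_s\|f_s-g_s\|_s=O(L\rho)$.

*Proof.* Let $v$ attain $\rho$, and put $b_s=\|f_s-\sqrt{\kappa_s}\,v\|_s$. Then $\sum_sb_s=\rho$. By Lemma 4.2, $\tau_s\le b_s$.

Consider one round, and let $\beta$ be the mean of $b_s$ over $U$. For the analysis, run $\hat g_s=\mathrm{Fit}(s,P_k)$ for every $s\in U$ before drawing the anchors. Condition on these fits and suppose they all succeed. Then

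$$
\|f_s-\hat g_s\|_s\le4b_s,\qquad\|\hat g_s-\sqrt{\kappa_s}\,v\|_s\le5b_s .
$$

By Fact 3.1(3), for $k\le s\le d-k$, a positive multiple $J_s$ of restriction to slice $s$ is an isometry on $(H_k,|\cdot|)$. Write the degree-$k$ part of $\hat g_s$ as $J_sA_s$. By Lemma 4.2, the vectors $A_s$ lie within $5b_s$ of a common subspace of dimension at most $r$. On slice $s$, the space $F$ contains $P_{k-1}$, and it contains $J_sA_t$ for every anchor $t$. Therefore

$$
\operatorname{dist}(f_s,F)\le4b_s+\operatorname{dist}(A_s,\operatorname{span}\{A_t\}).
$$

The anchors form $L$ independent groups of size $40r$. Apply Lemma A.4 with $\epsilon_s=5b_s$. Except with probability $2^{-L}$, at least half of the sizes in $U$ have $\operatorname{dist}(f_s,F)\le1080\beta$.

By Lemmas A.1 and A.3, these sizes have scores at most $16\cdot1080\beta$. The removed sizes have the lowest scores, so they obey the same bound. By Lemma A.3, each removed size has $\|f_s-g_s\|_s=O(\beta+b_s)$. As $|U|\beta\le\rho$, the round contributes $O(\rho)$.

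There are at most $1+\log_2d$ rounds. Each involves at most $3d$ subroutine calls, counting the fits used only in the analysis. A union bound completes the proof. ∎

### A.4 Estimating the Residual

**Lemma A.6.** Let $u$ be a function on slice $s$ that vanishes outside a set $Q$ of probability at most $\eta\in(0,1]$. Then

$$
\|\mathbb E_s[a\,u]\|_2^2\le\frac{2\eta\log(2e/\eta)}{\bar s}\,\|u\|_s^2 .
$$

*Proof.* For a unit vector $c$, let $X=\sum_ic_i(x_i-s/d)$. Then $\langle c,a\rangle=\sqrt{\kappa_s}X$. The $x_i$ are negatively associated (Joag-Dev & Proschan, 1983). Hence Hoeffding's moment bound applies separately to the terms with positive and with negative $c_i$.

Combining the two parts by Cauchy–Schwarz gives $\mathbb E_se^{\theta X}\le e^{\theta^2/4}$. So $\Pr[X^2>t]\le2e^{-t}$, and

$$
\mathbb E_s[X^2\mathbb 1_Q]\le\int_0^\infty\min(\eta,2e^{-t})\,dt=\eta\log(2e/\eta).
$$

Now apply Cauchy–Schwarz to $\mathbb E_s[Xu]$ and use $\kappa_s\le2/\bar s$. ∎

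**Lemma A.7.** Fix the functions $u_s$ and let $\rho'=\sum_s\|u_s\|_s$. With probability at least $3/4$, a candidate from Step 3 lies within $O\big(\rho'\sqrt{L\log(2eM)/M}\big)$ of $\phi[\nu]$.

*Proof.* **The clipping level.** Define $\chi(B)=\mathbb E_s\min(u_s^2/B^2,1)$ for $B>0$, and $\chi(0)=\Pr[u_s\ne0]$. This function is continuous and decreases to zero. We claim that $\chi(B_s)\le L/M_s$, except with probability $e^{1-L/2}$.

The claim is trivial if $\chi(0)\le L/M_s$. Otherwise choose $B^*>0$ with $\chi(B^*)=L/M_s$. Let $W$ be the sum of $\min(u_s^2/B^{*2},1)$ over the pilot sample, so that $\mathbb EW=L$. If $B_s<B^*$, then $W<1$. The claim follows from

$$
\Pr[W<1]\le e\,\mathbb Ee^{-W}\le e^{1-L/2}.
$$

When the claim holds for all $s$, we have

$$
\Pr[|u_s|>B_s]\le L\bar s/M,\qquad \mathbb E_s\,\mathrm{clip}(u_s)^2\le L\sigma_s^2 .\tag{3}
$$

Also $\mathbb E\sigma\le\rho'$ by Jensen's inequality, so $\sigma\le20\rho'$ with probability $19/20$. Condition on a pilot sample with these properties.

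**Bias.** By (1), the bias is $\sum_s\mathbb E_s[a\,(\mathrm{clip}(u_s)-u_s)]$. The difference is bounded by $|u_s|$ and vanishes unless $|u_s|>B_s$. Apply Lemma A.6 with $\eta=\min(1,L\bar s/M)$. The factors $\bar s$ cancel, so the bias has norm at most $\rho'\sqrt{2L\log(2eM)/M}$.

**Variance.** By (3) and $\|a\|_2=1$, the total variance is at most

$$
\sum_{s:\sigma_s>0}\frac{L\sigma_s^2}{M\sigma_s/\sigma}=\frac{L\sigma^2}M .
$$

So the fluctuation is at most $\sigma\sqrt{20L/M}$ with probability $19/20$. The total failure probability is at most $de^{1-L/2}+1/10\le1/4$. ∎

### A.5 The OrbitSHAP Guarantee

*Proof of Theorem 4.3.* **Error.** Combine Lemmas A.5 and A.7 with the guarantee for Center. With probability $1-\delta$, the error is $O\big(\rho L^{3/2}\sqrt{\log(2eM)/M}\big)$. This is at most $\rho/\sqrt n$ when $C'$ is large enough.

Taking odd parts commutes with relabeling and does not increase $\|\cdot\|_*$. Hence $\rho_n(\nu^{\rm odd})\le\rho_n(\nu)$.

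**Evaluations.** Since $1\le k\le d/2$,

$$
n\ge n_k=\binom dk\frac{d-2k+1}{d-k+1}\ge\frac1{k+1}\binom dk\ge\frac1{k+1}\binom{2k}k\ge2^{k-1}.
$$

Thus $k=O(L)$, and

$$
dr\le r\binom dk=O(nL),\qquad d\binom d{k-1}\le2k\binom dk=O(nL^2).
$$

Step 1 costs $O(nL^2)$. In one round of Step 2, the dimensions of all fits sum to at most

$$
40rL\binom dk+d\Big(\binom d{k-1}+40rL\Big)=O(nL^2).
$$

By Lemma A.1, these fits cost $O(nL^4)$. The scores cost $O(Lk\binom dk\log d+dL)=O(nL^4)$. So Step 2 costs $O(nL^5)$ in total. Each repetition of Step 3 costs $O(M\log d)$, so Step 3 costs $O(nL^6)$. Evaluating the odd part doubles the count.

**Time.** Elements of $P_k$ have $O(nL^2)$ coefficients. The average of a monomial over a slice is a ratio of binomial coefficients, also after fixing some coordinates. So Gram matrices, harmonic forms and the vectors $\mathbb E_s[a\,g_s]$ are computable by linear algebra of polynomial size. A leverage score distribution is a sum of squares of known polynomials, and it can be sampled one coordinate at a time. ∎

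### A.6 The Lower Bound

*Proof of Theorem 5.2.* Let $p_\ell$ be the law of $S_\ell$, and let $p=\frac1m\sum_\ell p_\ell$. We work in $L^2(p)$ and identify a game with its rescaling $y$. Then $\|y\|^2=\|\nu\|_q^2$ and $\phi[y]=\mathbb E_p[a\,y]$.

**Flattening the spectrum.** Let $K_0$ be the operator with kernel $\mathbb E_\pi[y(\pi S)y(\pi S')]$, where $\pi$ is a uniform permutation. It is positive semidefinite and commutes with relabeling. Let $\lambda$ be its $(n+1)$-st largest eigenvalue, or zero if there is none. Obtain $K$ from $K_0$ by lowering every eigenvalue above $\lambda$ to $\lambda$. Put $T=\operatorname{tr}K$, so that $n\lambda\le T$.

The eigenvectors of $K_0$ with eigenvalue above $\lambda$ span an invariant space of dimension at most $n$. Let $\Pi$ project onto it. Then $\Pi y$ has orbit rank at most $n$, and so

$$
\rho_n(\nu)^2\le\|y-\Pi y\|^2=\operatorname{tr}\big((\mathrm{Id}-\Pi)K_0\big)\le T .
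$$

We may assume $T>0$. Put $\omega=T/m$ and $\theta=m/n\le\gamma^2/(48\Lambda)$. Then $\lambda\le\theta\omega$.

**A Gaussian game.** Let $\xi$ be a mean-zero Gaussian function with covariance $K$, independent of the estimator. Write $a_\ell=a(S_\ell)$ and

$$
X=\frac{\mathbb 1_{\mathcal E}}m\sum_\ell w_\ell\,\xi(S_\ell),\qquad Y=\frac1m\sum_\ell a_\ell\,\xi(S_\ell).
$$

The coordinates of $a$ have squared norms summing to one, and $\|K\|\le\lambda$. Hence $\mathbb E\|\phi[\xi]\|^2\le\lambda$. Given $\xi$, the vector $Y$ has mean $\phi[\xi]$ and variance at most $\|\xi\|^2/m$. So $\|Y\|_{L^2}^2\le(1+\theta)\omega$.

The mean squared error is a positive semidefinite quadratic form in the game. By symmetry, its value on $\nu$ equals its average over relabelings. Since $K\preceq K_0$, this is at least its average over $\xi$. Restricting to $\mathcal E$ gives

$$
\|\hat\phi-\phi[\nu]\|_{L^2}\ge\|X\|_{L^2}-\sqrt{\theta\omega}.\tag{4}
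$$

**$X$ is correlated with $Y$.** Put $o_\ell=\frac1m\sum_{j\ne\ell}K(S_\ell,S_j)a_j$. Averaging over $\xi$,

$$
\mathbb E\langle X,Y\rangle=\frac1{m^2}\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_\ell\langle w_\ell,a_\ell\rangle K(S_\ell,S_\ell)\Big]+\frac1m\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_\ell\langle w_\ell,o_\ell\rangle\Big].
$$

The diagonal $K(S,S)$ is nonnegative, depends only on $|S|$, and has mean $T$ under $p$. By coverage, the first term is at least $\gamma\omega$.

Given $S_\ell=S$, the vector $o_\ell$ is a sum of independent terms. Its mean is

$$
(Ka)(S)-\tfrac1m\mathbb E_{p_\ell}[K(S,\cdot)\,a],
$$

and its variance is at most $m^{-2}\sum_{j\ne\ell}\mathbb E_{p_j}K(S,\cdot)^2$. Therefore

$$
\mathbb E\big[\|o_\ell\|^2\mid S_\ell=S\big]\le2\|(Ka)(S)\|^2+\frac2m\mathbb E_pK(S,\cdot)^2 .
$$

Averaging over $S_\ell$ and $\ell$ gives

$$
\frac1m\sum_\ell\mathbb E\|o_\ell\|^2\le2\lambda^2+\frac2m\operatorname{tr}K^2\le2\lambda^2+2\lambda\omega\le3\theta\omega^2 .
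$$

By Cauchy–Schwarz and the bound on the weights, the second term has absolute value at most $\sqrt{3\Lambda\theta}\,\omega\le\gamma\omega/4$. This step allows the weights to depend on the whole sample. It follows that

$$
\|X\|_{L^2}\ge\frac{\mathbb E\langle X,Y\rangle}{\|Y\|_{L^2}}\ge\frac{3\gamma\sqrt\omega}{4\sqrt{1+\theta}}\ge0.74\,\gamma\sqrt\omega .
$$

Since $\sqrt\theta\le0.15\gamma$, inequality (4) shows that the mean squared error is at least $\gamma^2\omega/4\ge\gamma^2\rho_n(\nu)^2/(4m)$. ∎

### A.7 PolySHAP Is Regular

*Proof of Proposition 5.4.* We keep the identification of games with elements of $L^2(p)$, now for uniform $q$. In the paired case the input is $\nu^{\rm odd}$. Let $\mathbf b(S)\in\mathbb R^N$ list an orthonormal basis of $V$. Since $V$ contains the centered additive games, $a=Q\mathbf b$ for a matrix $Q$ with $\|Q\|_F=1$.

Put $G=\frac1m\sum_\ell\mathbf b_\ell\mathbf b_\ell^\top$. When $G$ is invertible, PolySHAP has weights $w_\ell=QG^{-1}\mathbf b_\ell$. With minimum-norm tie-breaking, it is symmetric.

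**Bounded features.** For $v\in V$, the function $s\mapsto\mathbb E_sv^2$ is a polynomial of degree at most $2k$ that vanishes at $0$ and $d$. So $\kappa_s\mathbb E_sv^2$ is also a polynomial of degree at most $2k$, and it is nonnegative on $\{1,\dots,d-1\}$.

Its maximum on this grid is at most $c$ times its mean, for some $c=c(k)\ge1$. For bounded $d$ this is trivial. Otherwise, split the grid into $4k+1$ nearly equal blocks and interpolate at the minimizers of alternate blocks. Hence $\mathbb E_s\mathbf b\mathbf b^\top\preceq c\,\mathrm{Id}$. By symmetry $\|\mathbf b\|^2$ is constant on slices, so $\|\mathbf b\|^2\le cN$.

**Regularity.** Put $\varepsilon=1/(100\sqrt c)$ and $G_-=G-\mathbf b_1\mathbf b_1^\top/m$. Define

$$
\mathcal E_-=\{\|G_--\mathrm{Id}\|\le\varepsilon\},\qquad\mathcal E=\{\|G-\mathrm{Id}\|\le2\varepsilon\}.
$$

For large $C_k$ we have $cN/m\le\varepsilon^2$, so $\mathcal E_-\subseteq\mathcal E$. The matrix Chernoff bound (Tropp, 2012) gives

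$$
\Pr[\mathcal E_-^c]\le2Ne^{-\Omega(\varepsilon^2m/(cN))}\le1/m\le0.01 .
$$

On $\mathcal E$, the weights satisfy $\frac1m\sum_\ell\|w_\ell\|^2=\operatorname{tr}(QG^{-1}Q^\top)\le2$. Also on $\mathcal E$, we have $\|G_-^{-1}-\mathrm{Id}\|\le4\varepsilon$, and the Sherman–Morrison formula gives

$$
w_1-a_1=\frac{Q(G_-^{-1}-\mathrm{Id})\mathbf b_1-t\,a_1}{1+t},\qquad0\le t=\frac{\mathbf b_1^\top G_-^{-1}\mathbf b_1}m\le2\varepsilon^2 .
$$

The matrix $G_-$ is independent of $S_1$. So, conditionally on $|S_1|$, the $L^2$ norm of $\mathbb 1_{\mathcal E}(w_1-a_1)$ is at most $4\varepsilon\sqrt c+2\varepsilon^2\le0.05$. By symmetry, the same holds conditionally on $S_1$. For both $\mathcal F=\mathcal E$ and $\mathcal F=\mathcal E_-$, we obtain

$$
\mathbb E[\mathbb 1_{\mathcal F}\langle w_1,a_1\rangle\mid S_1]\ge0.9,\qquad\mathbb E[\mathbb 1_{\mathcal F}\|w_1\|^2\mid S_1]\le1.05^2 .\tag{5}
$$

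This proves coverage.

**The error.** Let $u$ be the component of $y$ orthogonal to $V$. Then $\|u\|^2=R_k$ and $\mathbb E_p[a\,u]=0$. Write $u_\ell=u(S_\ell)$. On $\mathcal E$, the error of PolySHAP is $X=\frac1m\sum_\ell w_\ell u_\ell$. Set $X=0$ off $\mathcal E$.

Let $Y=\frac1m\sum_\ell a_\ell u_\ell$, so that $\|Y\|_{L^2}^2=R_k/m$. By exchangeability, $\mathbb E\langle X,Y\rangle=\mathbb E\langle X,a_1u_1\rangle$. Since $\mathcal E_-$ is independent of $S_1$ and fails with probability at most $1/m$,

$$
\mathbb E[\mathbb 1_{\mathcal E_-}\langle X,a_1u_1\rangle]\le2\|X\|_{L^2}\sqrt{R_k/m}.\tag{6}
$$

On $\mathcal E_-$, put $\beta=G_-^{-1}\frac1m\sum_{\ell\ge2}\mathbf b_\ell u_\ell$. Then

$$
X=Q\beta+\frac1mw_1(u_1-\mathbf b_1^\top\beta),\qquad \mathbb E[\mathbb 1_{\mathcal E_-}(\mathbf b_1^\top\beta)^2]\le\frac{4cNR_k}m\le4\varepsilon^2R_k .
$$

The term $Q\beta$ contributes zero to the left side of (6), by independence. By (5), the rest contributes at least $(0.9-2.1\varepsilon)R_k/m\ge2R_k/(3m)$. Hence $\|X\|_{L^2}^2\ge R_k/(9m)$. ∎

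### A.8 Permutation Sampling and Smooth Games

*Proof of Proposition 6.1.* Put $f(S)=\nu(S)-\sum_{i\in S}\phi_i[\nu]$. Let $\Delta_s$ be the increment of $f$ at step $s$ of a uniform permutation. The mean squared error of permutation sampling is $\frac{d-1}m\sum_{s=1}^d\mathbb E\Delta_s^2$.

The random swap walk $S\to S'$ on slice $s$ has spectral gap $\kappa_s$ (Diaconis & Shahshahani, 1987). Both $f(S)-f(S\cap S')$ and $f(S')-f(S\cap S')$ are distributed as $\Delta_s$. Therefore

$$
\kappa_s\operatorname{Var}_sf\le\tfrac12\mathbb E(f(S)-f(S'))^2\le2\,\mathbb E\Delta_s^2 .
$$

The game $v(S)=\sum_{i\in S}\phi_i[\nu]+\mathbb E_{|S|}f$ has orbit rank at most $d$. By Cauchy–Schwarz, $\rho_d(\nu)^2\le\|\nu-v\|_*^2\le2(d-1)\sum_s\mathbb E\Delta_s^2$. ∎

*Proof of Theorem 6.2.* **Part 1.** Let $\bar z$ be the mean of the $z_i$. Put $t=|S|/d$ and $\zeta(S)=\frac1d\sum_{i\in S}(z_i-\bar z)$. For an integer $0\le j\le K$, Taylor's theorem gives

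$$
\Big|\Psi(t\bar z+\zeta)-\sum_{i\le j}\frac1{i!}D^i\Psi(t\bar z)[\zeta^{\otimes i}]\Big|\le A^{j+2}\|\zeta\|^{j+1}.
$$

Convex moments of sums without replacement are at most those with replacement (Hoeffding, 1963). Symmetrization and the Khintchine–Kahane inequality then give $\mathbb E_s\|\zeta\|^{2j+2}=O_K(d^{-j-1})$.

Split $[0,1]$ into $\lceil4A\rceil$ equal intervals. On each, replace $t\mapsto D^i\Psi(t\bar z)$ by its Taylor polynomial of degree $l-1$. The error is at most

$$
A^{i+l+1}\frac{(i+l)!}{l!}(4A)^{-l}\le A^{i+1}i!\,2^{i-l}.
$$

This is $O_{A,K}(d^{-K-1})$ for some $l=O_K(\log d)$ with $l\ge2$.

The resulting game is a sum of products of an element of $P_j$ with a piecewise polynomial in $|S|$. So is the centering term. These products span a space that is closed under relabeling and has dimension at most $C_0d^j\log d$, where $C_0=C_0(A,K)$.

Since $\sum_s\sqrt{\kappa_s}=O(\sqrt d)$, we get $\rho_n(\nu)^2=O_{A,K}(d^{-j})$ whenever $n\ge C_0d^j\log d$. For $j=0$ this holds for every $n\ge1$, because a function of $|S|$ has orbit rank at most one. The largest admissible $j\le K$ satisfies $n=O_{A,K}(d^{j+1}\log d)$. Hence $\rho_n(\nu)^2=O_{A,K}(d\log d/n)$, and Theorem 4.3 applies.

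**Part 2.** Before centering, the mean of the game on slice $s$ is $e^{t\bar z}+O(1/d)$. The mean of its odd part is $\frac12(e^{t\bar z}-e^{(1-t)\bar z})+O(1/d)$. Neither limit is a polynomial in $t$. By compactness, their $L^2[0,1]$ distances from the polynomials of degree $k$ are bounded below, uniformly for $\bar z\in[\frac12,1]$.

The slice means of any element of $P_k$, and the centering term, are polynomials of degree at most $k$ in $t$. Each slice has weight $(d-1)\kappa_s\ge2$ in the loss. By Jensen's inequality, $R_k=\Omega_k(d)$ for large $d$, with or without pairing. Proposition 5.4 completes the proof. ∎
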